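# Existence and $L_\infty$ convergence of informative eigenvectors in sparse block models, down to the Kesten–Stigum threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering presupposes that some eigenvectors of the adjacency matrix resemble those of its expectation. We determine when this is true in sparse block models. Let $d\to\infty$ be the mean degree, let $\lambda$ be a population eigenvalue, and put $\kappa=\{(d+\lambda^2)\log(1+\lambda^2/d)-\lambda^2\}/\log n$. If $\kappa>1/2$, the best squared overlap of a sample eigenvector with the population eigenvector is $(1-d/\lambda^2)_+$ asymptotically, as for Gaussian noise. If $\kappa<1/2$, every sample eigenvector is asymptotically orthogonal to it. For $1/2<\kappa<1$ the informative eigenvector converges in $L_\infty$ at the exact rate $n^{1/2-\kappa+o(1)}$. In particular, when $d=b\log n$, an informative eigenvector exists at every signal level above the Kesten–Stigum threshold if and only if $b\ge 1/(4\log2-2)\approx1.294$. The results cover the block model with equal expected degrees, and the degree corrected model once $\lambda^2/d$ exceeds a power of $\log d$.

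*Keywords:* community detection, spectral clustering, degree corrected block model, sparse random matrix, resonance.

## 1. Introduction

A common way to find communities in a network is to compute a few eigenvectors of the adjacency matrix and cluster the resulting rows. In the stochastic block model (BM) and its degree corrected version (DCBM), the normalized rows of the population eigenvectors identify the communities exactly. The method therefore rests on the convergence of sample eigenvectors to population eigenvectors.

Liu, Hou, Yao, Bai, Hu and Zheng [15] study this convergence in the $L_\infty$ norm for dense networks, allowing repeated eigenvalues. They base on it a clustering method, SCDRE, related to SCORE [10]. For degrees of order at least $\log n$ and strong signals, Euclidean and entrywise bounds are given in [14] and [1]. All these arguments need the signal eigenvalues to be separated from the rest of the spectrum.

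In sparse networks this separation fails. A node of degree $m>2d$, called a hub, creates eigenvalues near $\pm m/\sqrt{m-d}$ [11, 6, 3]. In the Erdős–Rényi graph such nodes appear once $d<\log n/(2\log2-1)\approx2.589\log n$ [3, 19]. The usual remedy is to change the matrix, by trimming [13] or by using the nonbacktracking or Bethe–Hessian operator [12, 9].

This leaves open what happens to the informative eigenvector of the adjacency matrix itself. The large-degree calculation of Nadakuditi and Newman [16], in agreement with the theory of spiked Wigner matrices [8], places it at the eigenvalue $\lambda+d/\lambda$. Its predicted squared overlap is $1-d/\lambda^2$ whenever the Kesten–Stigum condition $\lambda^2>d$ holds. When hubs overtake this eigenvalue, the eigenvector might merely move down the list, or it might cease to exist.

We show that both occur and find the boundary. The hubs that compete with the signal have degree $d+\lambda^2$, and their expected number is $n^{1-\kappa+o(1)}$. With polynomially fewer than $\sqrt n$ of them, the eigenvector survives with its full Gaussian overlap. With polynomially more, no informative eigenvector is left. We also find the exact $L_\infty$ rate in the surviving phase.

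The closest earlier results are due to Alt, Ducatez and Knowles and concern the Erdős–Rényi graph. In [4, Remark 1.4] they note that the flat eigenvector persists when its eigenvalue first meets the extreme hub eigenvalues. In [5] they prove localization for the top $n^\mu$ hub eigenvectors, $\mu<1/24$, assuming that the flat eigenvector is separated from them. We borrow from [5] the device of first deleting all hubs, and the idea that anticoncentration improves under the cavity recursion. They use Kesten's inequality. We use a Fourier argument, which gives both upper and lower bounds down to scale nearly $n^{-1/2}$. Hybridization among hubs is studied heuristically in [18], and resonances with a flat vector on the complete graph in [2]. Our way of excluding eigenvectors is in the spirit of the Simon–Wolff criterion [17].

Section 2 describes the model, Section 3 states the main results, and Section 4 applies them to spectral clustering. The proofs are in the Appendix.

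*Notations.* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_p$ the $l^p$ norm. A prime denotes transposition. The positive constants $c,C$ may change from line to line. "W.h.p." means with probability tending to one.

## 2. Models

There are $n$ nodes, a fixed number $K$ of communities, and a membership vector $g$. The population matrix is
$$\Omega_{ij}=\theta(i)\theta(j)\,p_{g(i)g(j)},$$
where $P=(p_{kl})$ is symmetric. Both $\theta$ and $P$ may depend on $n$. The adjacency matrix $A$ is symmetric, with independent Bernoulli$(\Omega_{ij})$ entries above the diagonal. Its diagonal is zero; putting ones there, as in [15], changes no eigenvector. Let $d_i=\sum_j\Omega_{ij}$ and $d=n^{-1}\sum_id_i$.

**Assumption 1.** Each community has at least $cn$ nodes, $c\le p_{kl}\le C$, and $0<\max\theta\le C\min\theta$. Moreover $d\to\infty$ and $d=o(n)$.

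Thus $\Omega_{ij}\asymp d/n$. Write $\Omega=Q\Lambda Q'$, where $\Lambda$ is diagonal and the $K$ orthonormal columns of $Q$ span the restrictions of $\theta$ to the communities. The entries of $Q$ are $O(n^{-1/2})$. Fix a column $q$ with eigenvalue $\lambda\ne0$, and define
$$D=d+\lambda^2,\qquad \ell=\lambda+\frac d\lambda,\qquad \kappa=\frac{D\log(D/d)-\lambda^2}{\log n},\qquad \rho=n^{-\kappa}.$$

**Assumption 2.** $\max_i|d_i-d|\le D/\log^4d$.

This holds for every $\lambda$ if the expected degrees are equal. It holds in every DCBM satisfying Assumption 1 if $\lambda^2\ge d\log^5d$.

The next assumption is needed only for the positive results. It allows repeated eigenvalues, and it always holds along a subsequence.

**Assumption 3.** Exactly $r$ diagonal entries of $\Lambda$ equal $(1+o(1))\lambda$, and the others differ from $\lambda$ by at least $c|\lambda|$.

We write $Q_\lambda$ for the corresponding $r$ columns of $Q$.

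## 3. Existence and $L_\infty$ convergence of eigenvectors

Let $\mu_q(I)=\|1_I(A)q\|^2$ be the spectral measure of $A$ at $q$. On the macroscopic scale it behaves as in the Gaussian model. This is a standard moment calculation.

**Lemma 3.1.** Let Assumptions 1 and 2 hold and let $\lambda/\sqrt D$ converge. After rescaling by $\sqrt D$, the measure $\mu_q$ converges weakly in probability. The limit has no atom if $\lim\lambda^2/d\le1$. Otherwise it has exactly one atom, at $\lim\ell/\sqrt D$, of mass $\lim(1-d/\lambda^2)$.

The question is whether this atom belongs to individual eigenvectors.

**Theorem 3.1 (Existence of informative eigenvectors).** Let Assumptions 1 and 2 hold.

(i) Suppose that Assumption 3 holds, $\liminf\lambda^2/d>1$ and $\liminf\kappa>1/2$. Then w.h.p. $A$ has orthonormal eigenvectors $U=(u_1,\dots,u_r)$ with eigenvalues $(1+o(1))\ell$ such that $T=Q_\lambda'U$ satisfies
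$$TT'=(1-d/\lambda^2)I_r+o(1).$$
All unit eigenvectors $v$ orthogonal to $U$ satisfy $\|Q_\lambda'v\|=o(1)$, uniformly.

(ii) Suppose that $\limsup\lambda^2/d\le1$ or $\limsup\kappa<1/2$. Then
$$\max\{|q'v|:\ v\text{ a unit eigenvector of }A\}\to0\quad\text{in probability}.$$
More strongly, $\sup_y\mu_q([y,y+\rho^{1+\varepsilon}])\to0$ in probability for every fixed $\varepsilon>0$.

**Theorem 3.2 ($L_\infty$ convergence).** In Theorem 3.1(i), let $r=1$ and $\kappa\to\kappa_0\in(1/2,\infty)$. Then w.h.p.
$$\|u_1\|_\infty=n^{1/2-\min(\kappa_0,1)+o(1)}.$$
In particular, if $\kappa_0<1$, then $\|u_1-q\|_\infty=n^{1/2-\kappa_0+o(1)}$.

Thus the $L_\infty$ exponent deteriorates continuously and reaches zero at $\kappa=1/2$, where the overlap jumps to zero.

**Remark 3.1.** The idea of the proofs is as follows. Each of $N=n^{1-\kappa}$ hubs is coupled to the signal with strength about $n^{-1/2}$. The closest hub eigenvalue is at distance about $1/N$, so that hub receives an entry of size $N/\sqrt n$. For $N\gg\sqrt n$ this is incompatible with unit norm.

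There are two difficulties. First, hub eigenvalues are functions of a discrete graph, and we need two-sided bounds on their density at very small scales. Second, when $\lambda^2\asymp d$ the resolvent decays only by a constant factor per step in the graph. This gains a factor $\exp(-cD/\log d)$ in total, so the upper and lower bounds must agree more precisely than that.

## 4. Consequences for spectral clustering

Consider the symmetric BM with two equal communities. Let $q$ be the normalized vector of $\pm1$ labels, and fix the signal-to-noise ratio $s=\lambda^2/d>1$.

**Corollary 4.1.** Let $d\to\infty$ and $d/\log n\to b\in[0,\infty)$. Then, in probability,
$$\max_v\,(q'v)^2\to\begin{cases}1-1/s,& b\{(1+s)\log(1+s)-s\}>1/2,\\ 0,& b\{(1+s)\log(1+s)-s\}<1/2,\end{cases}$$
where $v$ ranges over the unit eigenvectors of $A$. The first case holds for every $s>1$ if and only if $b\ge1/(4\log2-2)$.

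This constant is exactly half the one at which hub eigenvalues disappear. It exceeds the connectivity threshold $b=1$. If $d=o(\log n)$, no bounded signal-to-noise ratio gives an informative eigenvector.

The next corollary concerns the setting of [15], in which $P$ is fixed.

**Corollary 4.2.** Let Assumption 1 hold with $P$ fixed and nonsingular, and let $\lambda$ be the entry of $\Lambda$ of smallest modulus. Put $L_n=\log n/\log\log n$.

If $\liminf\lambda^2/L_n>1$, then w.h.p. some $K$ orthonormal eigenvectors $U$ satisfy $\|U-QO\|_F=o(1)$ for an orthogonal $O$. All but $o(n)$ normalized rows of $U$ are then within $o(1)$ of $K$ orthonormal vectors indexed by the communities.

If $\limsup\lambda^2/L_n<1$, then w.h.p. $\|U'q\|=o(1)$ for every choice of $K$ unit eigenvectors.

**Remark 4.1.** We do not treat $\kappa=1/2$, or substantially unequal expected degrees when $\lambda^2\asymp d$. Theorem 3.1(ii) concerns inner products, and does not exclude extracting information from eigenvectors by nonlinear operations.

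## Appendix A. Proofs

Passing to subsequences, we assume that $\lambda/\sqrt D$ converges and that $\kappa\to\kappa_0\in[0,\infty]$. We take $\lambda>0$. For $\lambda<0$ the same arguments apply to $-A$ and $-\Omega$. Let $W=A-\Omega$. Its diagonal is deterministic and has norm $o(1)$, so we discard it in moment and norm estimates.

### A.1. Proof of Lemma 3.1

Expand an entry of $\mathbb E\,Q'W^kQ$ over walks. Only walks using each edge at least twice contribute. A shape with $v$ nodes and $e\le k/2$ edges contributes $O(n^{v-1}(d/n)^e)$. This is $o(d^{k/2})$ unless the walk traverses a tree exactly twice, in which case it is closed. The same count for two walks sharing an edge gives variance $O(d^k/n)$.

By Assumption 2, either $d=o(D)$ or $d_i=(1+o(1))d$ uniformly. In both cases
$$Q'W^kQ=s_kI_K+o_P(D^{k/2}),\tag{A.1}$$
where $s_k$ is the $k$th moment of the semicircle law of variance $d$. Let $\mathsf m(z)\sim1/z$ be the Stieltjes transform of that law, so that $z=\mathsf m^{-1}+d\,\mathsf m$. For fixed nonreal $z/\sqrt D$,
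$$Q'(z-A)^{-1}Q=\big(\{Q'(z-W)^{-1}Q\}^{-1}-\Lambda\big)^{-1}=\big(\mathsf m(z)^{-1}-\Lambda+o_P(\sqrt D)\big)^{-1}.\tag{A.2}$$
The measure with transform $(\mathsf m^{-1}-\lambda)^{-1}$ has an atom only if $\lambda^2>d$. The atom is at $\ell$ and has mass $1-d/\lambda^2$. ∎

This proves Theorem 3.1(ii) when $\lim\lambda^2/d\le1$. **From now on $\lambda^2\ge(1+c)d$.** Then $D\asymp\lambda^2\le Cd^2$ and $cD\le\log(1/\rho)\le CD\log d$. Put
$$\epsilon=\log^{-3}d,\qquad \Xi=\exp(D/\log^2d).$$
A quantity is *negligible* if it is $O(d^{-C})$ for every $C$. Note that $\Xi^{-1}$ is negligible and $\Xi=\rho^{-o(1)}$. If $\kappa_0<\infty$, then $D=O(\log n)$.

We can write $\Omega_{xj}=d_x\pi_{g(x)}(j)$, with probability vectors $\pi_1,\dots,\pi_K$ whose entries are of order $1/n$. Let $p_x(m)=e^{-d_x}d_x^m/m!$. Stirling's formula gives $p_x(m)=\rho^{1+o(1)}$ for $m=(1+o(1))D$.

We use the following *Poisson approximation* when $\kappa_0<\infty$. Up to a factor $1+O(d^4/n)$, a given set of at most $d^3$ other nodes is the neighborhood of $x$ with the probability that it is obtained, without repetitions, from Poisson$(d_x)$ independent draws from $\pi_{g(x)}$.

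### A.2. Deleting the hubs

Fix a small $\sigma>0$ and put $\Delta=D-\sigma\lambda^2$. In exponents of the form $C\sigma$, the constant $C$ does not depend on $\sigma$.

**Lemma A.1.** There is $c_\sigma\in(0,\sigma)$ such that w.h.p. the following holds. There is a set $S=S_1\cup S_2$, with $S_1=\{x:\Delta<\deg x\le d^3\}$ and $S_2\supset\{x:\deg x>d^3\}$, such that
$$\sum_{x\in S_1}\deg x\le n\rho^{1-C\sigma},\qquad\sum_{x\in S_2}\deg x\le n\rho^3.$$
Every node of $S$ has degree at least $d+c\lambda^2$, with $c=c(\sigma)$. The matrix $B$ obtained from $A$ by deleting all edges at $S$ satisfies $\|B-\Omega\|\le\ell-2c_\sigma\lambda$.

*Proof.* Put $t=(1-\sigma/8)\lambda$ and $d_+=d+\sigma_1\lambda^2$, with $\sigma_1$ much smaller than $\sigma$. Then
$$\max(\Delta/t,\ t+d_+/t)\le\ell-c\sigma\lambda.\tag{A.3}$$
Let $L=\{x:\deg x>d_+\}$. Chernoff's bound gives $\mathbb P(\deg x>d_+-O(1))\le\rho^{c(\sigma_1)}$ and $\mathbb P(\deg x>\Delta-O(1))\le\rho^{1-C\sigma}$.

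We use two results of Benaych-Georges, Bordenave and Knowles [7, Theorem 2.5 and Lemma 4.1]. First, since $d\to\infty$ and $\Omega_{ij}\asymp d/n$, the nonbacktracking matrix of $W$ has spectral radius at most $(1+o(1))\max_i\sqrt{d_i}$ w.h.p. Second, a real $s$ with $|s|>1$ is one of its eigenvalues if and only if
$$\operatorname{diag}\Big(1+\sum_j\frac{W_{ij}^2}{s^2-W_{ij}^2}\Big)-\Big(\frac{sW_{ij}}{s^2-W_{ij}^2}\Big)_{i,j}$$
is singular. By continuity from $s=\pm\infty$, this matrix is positive definite at $s=\pm t$. Multiply it by $t$ and restrict to $L^c$. Replacing $t^2W_{ij}/(t^2-W_{ij}^2)$ by $W_{ij}$ changes each absolute row sum by $O(1)$. Hence
$$\|W_{L^cL^c}\|\le t+d_+/t+o(\lambda).\tag{A.4}$$
If $\kappa_0=\infty$, then $L$ is empty w.h.p. and we are done. Assume $\kappa_0<\infty$.

Take large constants $R$ and $M$. Link two nodes of $L$ if their distance is at most $2R+1$. Call a node of $L$ crowded if its linked cluster has at least $M$ members. A crowded node lies in a tree of bounded size containing $M$ nodes of $L$. The numbers of neighbors of these nodes outside the tree are independent. So a given node is crowded with probability at most $d^C\rho^{cM}\le\rho^8$. Let $S_2$ consist of the crowded nodes and those of degree above $d^3$. The two degree sums follow from the Cauchy–Schwarz and Markov inequalities.

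Let $V$ be the set of nodes within distance $R$ of $L\setminus S$ in the graph $B$. Each component of $B_{VV}$ has bounded diameter and fewer than $M$ nodes of $L$. It has at most one cycle, because w.h.p. no subgraph of bounded size has more edges than nodes. Deleting at most $M$ edges per component leaves trees with at most one node of $L$ each. Root each tree at that node, if there is one. Apply $2|v_xv_y|\le v_x^2/t+tv_y^2$ to each parent $x$ and child $y$. This gives
$$\|B_{VV}\|\le\max(\Delta/t,\ t+d_+/t)+M.$$

We combine the two bounds by IMS localization. Put $\vartheta_x=\frac\pi2\min\{\operatorname{dist}_B(x,L\setminus S)/R,1\}$. Let $\chi_0,\chi_1$ be diagonal, with entries $\sin\vartheta_x,\cos\vartheta_x$ off $S$ and zero on $S$. The matrix $B-\chi_0A\chi_0-\chi_1B\chi_1$ lies entrywise between $0$ and $2R^{-2}B_{VV}$. Also $|V\cup S|\le n\rho^c$ w.h.p., so $\|\Omega-\chi_0\Omega\chi_0\|=o(1)$. For a unit vector $v$,
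$$|v'(B-\Omega)v|\le\|W_{L^cL^c}\|\,\|\chi_0v\|^2+\|B_{VV}\|\big(\|\chi_1v\|^2+2R^{-2}\big)+o(1).$$
Now use (A.3) and (A.4), with $R$ large. ∎

Let $J=[\ell-c_\sigma\lambda,\ell+c_\sigma\lambda]$. If $Av=lv$ with $\|v\|=1$ and $l\in J$, then $v'(A-B)v=2l\|v_S\|^2-v_S'Av_S$. Split $l=v'Av$ according to $A=(B-\Omega)+\Omega+(A-B)$. For large $n$ we obtain
$$1\le d\,\|Q'v\|^2+\sum_{x\in S}\deg(x)\,v_x^2.\tag{A.5}$$

### A.3. Regularity of the resolvent

In this subsection and the next, $\kappa_0\le1$. Let $H$ be $A$ or $B$. We allow $H=B$ only when $\kappa_0>1/2$, so that w.h.p. $S=\{x:\deg x>\Delta\}$.

For $z=E+i\eta$, put $G=(z-H)^{-1}$. Let $G^x$ be the resolvent with node $x$ removed, padded with zeros, and let $a_x$ be column $x$ of $H$. The Schur complement formula gives
$$G_{xx}=\frac1{z-a_x'G^xa_x},\qquad Ge_x=G_{xx}(e_x+G^xa_x),\qquad G-G^x=\frac{Ge_xe_x'G}{G_{xx}}.\tag{A.6}$$
Write $\gamma_j=\operatorname{Re}G_{jj}$, $Y_j=|\operatorname{Im}G_{jj}|=\eta\|Ge_j\|^2$ and $\bar Y=n^{-1}\sum_jY_j$. Then
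$$\sum_j|G_{jj}-G^x_{jj}|\le\frac1\eta,\qquad \frac1{n^2}\sum_{j,k}|G_{jk}|\le\Big(\frac{\bar Y}{n\eta}\Big)^{1/2}.\tag{A.7}$$
Let $\omega_j$ be the $j$th diagonal entry of $1_J(H)|z-H|^{-1}$, and let $\bar\omega$ be their average.

Fix constants $\nu>0$ and $C_*$. Call $z$ *admissible* if
$$|E-\ell|\le c_\sigma\lambda/2,\qquad \max(\rho^2,\ \rho^{-\nu}n^{-1/2})\le\eta\le\rho^{1/4}.$$
Let $\lambda_E=(1+O(\sigma))\lambda$ be the larger root of $\lambda_E+d/\lambda_E=E$. Put
$$D_E=E\lambda_E,\qquad\tau=\Xi\eta,\qquad I=\{s\in\mathbb R:|\lambda_Es-1|\le\epsilon\},\qquad t_k=\lambda(\lambda^2d^{-0.2})^k.$$
An index $j$ is *typical* if $|\lambda_EG_{jj}-1|\le\epsilon$ and $Y_j\le\Xi^{1/2}\eta$. Given a negligible sequence $\delta$, call $G$ *regular* if:

- (R1) $\bar Y\le2\Xi^{C_*}\eta$;
- (R2) $|G_{jj}|\le C/\lambda$ for all but $\rho^{1/3}n$ indices;
- (R3) all but $\delta n$ indices are typical;
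- (R4) for every $a$, $|\sum_j\pi_a(j)e^{it\gamma_j}|\le\delta$ when $d^{14}\le t\le1/\tau$, and when $d^{-0.1}\le t/t_k\le d^{0.1}$ for some $1\le k\le50$.

By (A.7), condition (R1) implies
$$n^{-2}\textstyle\sum_{j,k}|G_{jk}|\le\rho^{\nu-o(1)}\eta.\tag{A.8}$$

**Lemma A.2.** Let $\mathcal Z$ be a deterministic set of at most $\rho^{-3}$ admissible points. There is a negligible $\delta$ such that w.h.p. the following holds for all $z\in\mathcal Z$. If $\bar Y\le\Xi^{C_*}\eta$ and $\bar\omega\le\rho^{1/2}$, then $G$ and all the $G^x$ are regular.

*Proof.* We prove the conditions for $G$ with room to spare. They then hold for $G^x$ by (A.7), since $n\eta^2\ge\rho^{-2\nu}$. Condition (R2) follows from $|G_{jj}|\le C/\lambda+\omega_j$.

*Step 1: imaginary parts.* Let $k$ be the largest integer with $d^{3k}\le\rho^{-\min(\nu,1/4)}$, so that $k\ge cD/\log d$. Degrees outside $S$ are at most $\Delta$. Hence all but $n\rho^{1/2}$ nodes $j$ are at distance more than $k$ from $S$. For these nodes,
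$$Ge_j=\sum_{i<k}z^{-i-1}B^ie_j+G(B/z)^ke_j.$$
By Lemma A.1, all but $K$ eigenvalues of $B/z$ have modulus at most $1-c$, and the others have modulus at most $d$. Taking Frobenius norms, the contribution of these nodes to $\bar Y$ is at most
$$C\eta+C(1-c)^{2k}\bar Y+\frac{Cd^{2k}}{n\eta}\le C\eta.$$
Here we used $(1-c)^{2k}\le\Xi^{-c\log d}$. Thus $Y_j\le\frac12\Xi^{1/2}\eta$ outside a negligible fraction of indices.

*Step 2: approximate values.* Let $k_0=\lceil\log d\rceil$. By a first moment bound, w.h.p. all but a negligible fraction of nodes $j$ have the following property. The ball of radius $k_0+1$ about $j$ is a tree, and all its nodes have degree within $2D/\log^4d$ of $d$. Such a ball avoids $S$.

Put $\Gamma_y=1/\lambda_E$ at depth $k_0$. At smaller depths put $\Gamma_y=(z-\sum\Gamma_{w})^{-1}$, the sum being over the children $w$ of $y$. Since $d/\lambda_E^2\le1-c$, induction gives $\lambda_E\Gamma_y=1+O(\log^{-4}d)$.

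Let $\phi_y$ be the product of $\Gamma$ along the path from $j$ to $y$, and let $\phi_y=0$ beyond depth $k_0$. Then $(z-H)\phi=e_j+\mathsf r$. The remainder $\mathsf r$ is supported at depths $k_0$ and $k_0+1$, and $\|\mathsf r\|\le C(1-c)^{k_0}\le d^{-c}$. Also $\|\phi\|\le C/\lambda$. We have
$$G_{jj}=\Gamma_j-\phi'\mathsf r+\mathsf r'G\mathsf r,\qquad|\mathsf r'G\mathsf r|\le\|\mathsf r\|^2\Big(\frac C\lambda+\sum_{y\in\operatorname{supp}\mathsf r}\omega_y\Big).$$
Each $y$ lies in at most $d^{3k_0+3}$ of these balls. Since $\bar\omega\le\rho^{1/2}$, the last sum is at most $1/\lambda$ outside a negligible fraction of $j$. This proves (R3).

*Step 3: an approximate recursion.* For complex $w$, let $\tilde w$ be the point of $I$ nearest to $\operatorname{Re}w$. For $|\alpha|\le1$ and $0<t\le1/\tau$ define
$$f_{t,\alpha}(s)=\exp\Big(\frac{its}{1-\alpha s}\Big),\qquad\Phi(t)=\max_a\sup_\alpha\Big|\sum_j\pi_a(j)f_{t,\alpha}(\tilde\gamma_j)\Big|.$$
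By (R3), it suffices to bound $\Phi$. Let $\Sigma_x$ be the sum of $\tilde\gamma_j$ over Poisson$(d_x)$ independent draws from $\pi_{g(x)}$. Let $\chi$ be a smooth cutoff on scale $\lambda$. It equals one within $\lambda/20$ of $d/\lambda_E$ and vanishes beyond distance $\lambda/10$. We claim that
$$\Phi(t)\le\max_x\sup_\alpha\big|\mathbb E\,\chi(\Sigma_x)e^{it/(E-\alpha-\Sigma_x)}\big|+\text{negligible},\tag{A.9}$$
where the expectation is over the draws only.

Choose distinct nodes $x_1,\dots,x_M$ uniformly at random, with $M=\lceil\Xi\rceil$. Let $G_l$ be the resolvent with $x_{l+1},\dots,x_M$ removed. Put $w_l=(G_l)_{x_lx_l}$ and $Z_l=n\pi_a(x_l)f_{t,\alpha}(\tilde w_l)$. These variables are bounded, and we average them in two ways.

Backward, condition on $A$ and $x_{l+1},\dots,x_M$. Then $x_l$ is uniform among the remaining nodes. By (A.7), the conditional mean of $Z_l$ is $\sum_j\pi_a(j)f_{t,\alpha}(\tilde\gamma_j)+O(M/(n\eta\tau))$, and the error is negligible.

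Forward, condition on all the $x_i$ and on the graph without $x_l,\dots,x_M$. The edges joining $x_l$ to that graph are independent of the conditioning, and $w_l$ is given by (A.6). The conditional mean is a function of $G_{l-1}$. Whenever $G$ satisfies (R1) and (R3), relations (A.7) and (A.8) show that, outside negligible conditional probability,
$$w_l=\Big(E-\sum_{j\sim x_l}\tilde\gamma_j\Big)^{-1}+O(d^6\Xi^{1/2}\eta).$$
Here $G$ is held fixed while the edges at $x_l$ are resampled. Outside negligible probability, the first term lies in $I$ (because $d/\lambda_E^2\le1-c$) and $\chi$ equals one at the sum. The error times $1/\tau$ is negligible. By Poisson approximation, the conditional mean is $n\pi_a(x_l)$ times the expectation in (A.9) with $x=x_l$, up to a negligible error.

By Azuma's inequality, $M^{-1}\sum_lZ_l$ is within $\Xi^{-1/3}$ of both averages of conditional means, except with probability $C\exp(-c\Xi^{1/3})$. Similarly $M^{-1}\sum_ln\pi_a(x_l)=1+O(\Xi^{-1/3})$. A union bound over $\mathcal Z$ and over a net of $\rho^{-C}$ pairs $(t,\alpha)$ proves (A.9) for $H=A$.

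For $H=B$, w.h.p. no $x_l$ is within distance one of $S$. In the forward martingale, define $G_{l-1}$ by deleting the edges at nodes of degree above $\Delta$ in the graph exposed so far. Define $w_l$ by (A.6), using the edges of $A$ at $x_l$. On the event just described this agrees with the backward definition, so the same proof applies.

*Step 4: polynomial frequencies.* Let $\varphi_a(t)=\sum_j\pi_a(j)e^{it\tilde\gamma_j}$. Suppose that $\operatorname{Re}\varphi_a\le1/2$ on $[u,v]$ for all $a$, where $\lambda\le u\le v/2\le d^C$. The inequality $1-\cos ms\le m^2(1-\cos s)$ for integers $m$ gives $1-\operatorname{Re}\varphi_a\ge d^{-0.9}$ on $[ud^{-0.4}/2,v]$. For $\zeta$ in this interval, $|\mathbb Ee^{i\zeta\Sigma_x}|\le\exp(-cd^{0.1})$.

Let $t\in[u\lambda^2d^{-0.4},v\lambda^2/2]$ and $\zeta_0=t/\lambda^2$. The Fourier transform of $\chi(s)e^{it/(E-\alpha-s)}$ is $O(\lambda)$ everywhere. Outside $[\zeta_0/2,2\zeta_0]$ the phase is nonstationary, and integration by parts bounds the transform by $C_m\lambda\{\lambda(\zeta_0+|\zeta|)\}^{-m}$ for every $m$. Since $\lambda\zeta_0\ge d^{0.6}$, Fourier inversion in (A.9) shows that $\Phi(t)$ is negligible.

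The hypothesis holds for $[u,v]=[2\lambda,4\lambda]$, because $t\tilde\gamma_j\in[1.8,4.4]$ there. By induction, for each fixed $k\ge1$, $\Phi$ is negligible on
$$\mathcal T_k=\big[2\lambda(\lambda^2d^{-0.4})^k,\ 4\lambda(\lambda^2/2)^k\big]\supset[d^{-0.1}t_k,\ d^{0.1}t_k].$$

*Step 5: all higher frequencies.* In (A.9), condition on the number of summands and on all but the first. Let $w$ be $E-\alpha$ minus their sum. Outside negligible probability, $w=(1+o(1))\lambda_E$ and $\chi=1$. Since
$$\frac t{w-s}=\frac tw+\frac t{w^2}\cdot\frac s{1-s/w},$$
the remaining expectation involves a function of the same family. Therefore
$$\Phi(t)\le\sup\{\Phi(\bar t):\ t/(2\lambda^2)\le\bar t\le2t/\lambda^2\}+\text{negligible}.$$
The endpoints of $\mathcal T_6$ are below $d^{14}$, and their ratio is of order $d^{2.4}\gg\lambda^2$. Starting from any $t\in[d^{14},1/\tau]$, the iteration thus enters $\mathcal T_6$ within $d^3$ steps. The accumulated error is negligible, which proves (R4). ∎

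### A.4. The probability of a resonance

**Lemma A.3.** Let $G$ be regular at an admissible $z$, and let $j_1,j_2,\dots$ be independent draws from $\pi=\pi_a$. For large $n$ the following hold.

(a) If $m\ge D/10$, $s\ge\tau$ and $y\in\mathbb R$, then $\mathbb P(|y-\sum_{l\le m}\gamma_{j_l}|\le s)\le d^{15}s$.

(b) Let $|y-E|\le1$. Let $f$ be a real vector with $\|f\|\le1$ and $\|f\|_1\ge c\sqrt n$. There is $m=D_E+O(\epsilon D)$ such that, with probability at least $\eta$, the indices $j_1,\dots,j_m$ are distinct and typical and
$$\Big|y-\sum_l\gamma_{j_l}\Big|\le d^{20}\tau,\qquad\sum_lY_{j_l}+\sum_{k\ne l}|G_{j_kj_l}|\le\tau,\qquad\Big|\sum_lf_{j_l}\Big|\ge\frac2{\sqrt n}.$$

(c) Let $\Delta<m\le d^3$ and $w=(z-\sum_{k,l\le m}G_{j_kj_l})^{-1}$. Then $\mathbb E|\operatorname{Im}w|\le\Xi^2$. If $u=D_E-m\ge4\epsilon D_E$, then $\mathbb E|\operatorname{Im}w|\le\Xi^2(d^{-2u}+\rho^{\nu_1})$, where $\nu_1=\min(\nu/2,1/10)$.

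*Proof.* (a) Let $\varphi$ be the characteristic function of $\gamma_{j_1}$. Esseen's inequality bounds the probability by $Cs\int_{|t|\le1/s}|\varphi|^m$. Now use (R4). Since $\delta$ is negligible and $\log(1/\tau)\le CD\log d$, we have $\delta^{D/10}\le\tau^2$.

(b) Changing the sign of $f$, assume that its $\pi$-mean $\bar f$ is nonnegative. The norm conditions then give a set $V$ of typical indices, with $\pi(V)\ge c$, on which $f_j\ge c/\sqrt n$. We use three groups of draws.

*The first group supplies the fine scale.* Let $m_0=\lfloor(1-3\epsilon)D_E\rfloor$, $\Sigma=\sum_{l\le m_0}\gamma_{j_l}$ and $X=\sum_{l\le m_0}(f_{j_l}-\bar f)$. Choose $C_1$ with $\mathbb EX^2\le C_1D/n$. Let $\mathsf k(s)=\tau(1-\cos(s/\tau))/(\pi s^2)$ be the Fejér kernel, whose Fourier transform is supported in $[-1/\tau,1/\tau]$. Define
$$h(s)=\mathbb E\Big[\Big(1-\frac{nX^2}{2C_1D}\Big)\mathsf k(s-\Sigma)\Big].$$
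Then $\int h\ge1/2$. Expanding $X^2$ gives $|\hat h|\le CD|\varphi|^{m_0-2}$, so $h$ has Lipschitz constant at most $d^{31}$.

The positive part of $h$ has negligible integral outside $m_0I+[-1,1]$, an interval of length at most $d$. Hence this interval contains a point $s_0$ such that $h\ge1/(4d)$ within $d^{-33}$ of $s_0$. By (a), the event $|s-\Sigma|>d^{20}\tau$ contributes at most $Cd^{-5}$ to $h(s)$. As $\mathsf k\le1/\tau$,
$$\mathbb P\big(|s-\Sigma|\le d^{20}\tau,\ X^2\le2C_1D/n\big)\ge\frac\tau{5d}\qquad\text{for }|s-s_0|\le d^{-33}.\tag{A.10}$$
The other two groups must sum to $y-s_0\asymp\epsilon\lambda$, with error at most $d^{-33}$.

*The second group supplies the intermediate scales.* Partition $I$ into as few cells of length at most $d^{-40}$ as possible. Call a cell popular if the indices with $\gamma_j$ in it and $|f_j|\le C_2/\sqrt n$ have $\pi$-mass at least $d^{-40}$. For large $C_2$, the union $\mathcal U$ of popular cells carries at least $0.9$ of the law of $\gamma_{j_1}$.

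Fix $1\le k\le50$ and put $h_k=1/t_k$. Let $F$ be the density of $\gamma_{j_1}$ plus an independent $N(0,h_k^2/100)$ variable. Split $F$ by a smooth Fourier cutoff at frequency $d^{-0.1}t_k$. The low part has a derivative of $L^1$ norm $O(d^{-0.1}t_k)$. The high part is uniformly negligible, by (R4) and Gaussian decay. Thus $\int_{-1}^1|F(s+h_k)-F(s)|\,ds=o(1)$.

The $h_k/4$-neighborhood of $\mathcal U$ has $F$-mass at least $0.88$, so it meets its translate by $h_k$. Hence $\mathcal U$ contains two points $b_k^-<b_k^+$ at distance between $h_k/2$ and $3h_k/2$.

For each $k$, take $\lceil\lambda^2d^{-0.1}\rceil$ terms, each equal to $b_k^-$ or $b_k^+$. There are $m_1=O(Dd^{-0.1})$ terms in all; let $\Sigma_0$ be their least possible sum. With $h_0=1/\lambda$, we have $h_{k-1}/h_k=\lambda^2d^{-0.2}$. So a greedy choice for $k=1,\dots,50$ approximates any point of $\Sigma_0+[0,2/\lambda]$ within $2d^{-40}$. Moving each term within its cell adds an error $O(d^{-38})$.

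*The third group supplies the coarse scale and the sum of $f$.* Draw from $\pi(\cdot\mid V)$ until $y-s_0-\Sigma_0-\sum\gamma_j$ first lies in $[0,2/\lambda]$. This takes $m_2\asymp\epsilon D$ draws. The value of $m_2$ and the resulting greedy choice have at most $d^C$ possibilities. Fix the most likely one.

For $m_1+m_2$ draws from $\pi$, let $\mathcal A$ be the following event. The third group lies in $V$ and produces the fixed outcome, and the second group lies in the prescribed cells with $|f_j|\le C_2/\sqrt n$. Then
$$\mathbb P(\mathcal A)\ge c^{m_2}d^{-40m_1}d^{-C}=\Xi^{-o(1)}.$$
Given $\mathcal A$, (A.10) yields the first inequality in (b) with probability at least $\tau/(5d)$. On the same event,
$$\sqrt n\sum_lf_{j_l}\ge cm_2-C_2m_1-C\sqrt D\ge2.$$

Finally, given $\mathcal A$, any two draws have joint density at most $d^C$ relative to the uniform law. By (R3) and (A.8), there is only negligible probability that they coincide, that one is atypical, or that $|G_{j_kj_l}|>\eta$. Apply (a) to the remaining draws of the first group. It shows that such an event occurs together with the first inequality with probability a negligible multiple of $\tau$. Discarding these events leaves probability at least $\mathbb P(\mathcal A)\tau/(6d)\ge\eta$.

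(c) Put $\xi=E-\sum_l\gamma_{j_l}$. Since always $|w|\le1/\eta$, we have $|w|\le w_1+w_2$, where
$$w_1=\frac2{\max(|\xi|,\tau)}+\frac{1\{|\xi|\le\tau\}}\eta,\qquad w_2=\frac1\eta\sum_{k\ne l}1\{\tau<|\xi|\le2m^2|G_{j_kj_l}|\}.$$
By (a) and (A.8), $\mathbb Ew_2\le\rho^{\nu/2}$. By (a), every event $\mathcal B$ determined by at most $m/2$ specified draws satisfies
$$\mathbb E[w_11_{\mathcal B}]\le d^{16}\,\Xi\,\mathbb P(\mathcal B).\tag{A.11}$$
This gives the first bound.

For the second, apply (A.11) to two families of events. The first family consists of $|G_{j_lj_l}|>C/\lambda$, $Y_{j_l}>\sqrt\eta$, and $|G_{j_kj_l}|>\sqrt\eta$ for $k\ne l$. Their total probability is at most $\rho^{1/9}$. The second family consists of the events that a specified set of $\lceil c_2u\rceil$ draws is entirely atypical, where $c_2$ is small. Their total probability is at most $(Cm\delta)^{c_2u}\le d^{-2u}$.

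If none of these events occurs, then
$$\xi\ge\frac{u-\epsilon D_E-Cc_2u}{\lambda_E}\ge1.$$
In that case $|\operatorname{Im}w|\le Cm^2\sqrt\eta\le\rho^{1/10}$. ∎

### A.5. Proof of Theorem 3.1(ii)

Let $\kappa_0<1/2$ and $H=A$. Choose $\nu>0$ with $n^{-1/2}\le\rho^{1+2\nu}$, and then $\sigma$ small compared with $\nu_1$. Fix $c_0>0$.

By Lemma 3.1, w.h.p. every interval of length at most one and $\mu_q$-mass at least $c_0$ lies within $o(\lambda)$ of $\ell$. Cover that range by at most $1/\epsilon$ windows of length $\epsilon\lambda$. For a window with center $E_*$, put
$$\rho_x=p_x(\lceil D_{E_*}\rceil),\qquad\rho_*=\frac1n\sum_x\rho_x,\qquad\eta_*=\Xi^{-C_3}\rho_*.$$
The constant $C_3$ is chosen below. All three quantities are $\rho^{1+o(1)}$. Let $\mathcal D$ be the event that $\mu_q([y-\eta_*,y+\eta_*])\ge c_0$ for some $y$ in the window.

We use the scales $\eta=2^i\eta_*\le\rho^{1/4}$, $i\ge0$, of which there are at most $d^3$. At scale $\eta$ we use the energies $E\in\eta\mathbb Z$ within $\epsilon\lambda$ of $E_*$. Let $\mathcal Z$ collect these points over all windows, and let $\mathcal G$ be the event of Lemmas A.1 and A.2. It suffices to show that $\mathbb P(\mathcal D\cap\mathcal G)$ is negligible, uniformly in the window.

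*Step 1: removing one node.* Put $\psi=\eta Gq$ and $\psi^x=\eta G^xq$. By the spectral theorem, $\|\psi\|\le1$ and
$$\sum_{E\in\eta\mathbb Z}\|\psi\|^2\le C.\tag{A.12}$$
The same holds for $\psi^x$. Let $\mathcal L_x$ be the set of our energies at scale $\eta$ for which $\|\psi^x\|^2\ge c_0/16$ and $G^x$ is regular. It has bounded size and does not depend on the edges at $x$.

On $\mathcal D$, let $E$ be the grid point nearest to $y$. Then $\|\psi\|^2\ge c_0/4$. Call $x$ *unstable* if $\|\psi^x\|^2<c_0/16$. By (A.6),
$$\|\psi-\psi^x\|^2=|\psi_x|^2\frac{\|Ge_x\|^2}{|G_{xx}|^2}\le|\psi_x|^2\min\Big(\frac1{\eta Y_x},\ 1+\frac{\deg x}{\eta^2}\Big).$$
Consequently, on $\mathcal D\cap\mathcal G$,
$$\sum_{x\text{ unstable}}Y_x\le\frac C\eta,\qquad\#\{x\text{ unstable}\}\le\frac{Cd^3}{\eta^2}+n\rho^3\le n\rho^\nu.\tag{A.13}$$

*Step 2: regularity at every scale.* Successive Poisson weights $p_x(m)$ with $\Delta<m\le2D$ differ by a factor at most $Cd$. Hence $p_x(m)/\rho_x\in[\Xi^{-C},\Xi^C]$ when $m=D_E+O(\epsilon D)$. Apply Lemma A.3(c) to $G^x$ and sum over the degree of $x$. For $E\in\mathcal L_x$,
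$$\mathbb E\big[\deg(x)Y_x1\{x\in S_1\}\mid G^x\big]\le\Xi^C(\rho_x+\rho^{1-C\sigma+\nu_1})\le2\Xi^C\rho_x.$$
By Markov's inequality, there is $C_0$ such that, outside an event of negligible probability, at every scale
$$\sum_{x\in S_1}\sum_{E\in\mathcal L_x}\deg(x)Y_x\le n\,\Xi^{C_0-1}\rho_*.\tag{A.14}$$
The constant $C_0$ does not depend on $C_*$ or $C_3$. We set $C_*=C_0+C_3+1$.

Work on $\mathcal D\cap\mathcal G$ and assume (A.14). Let $\mathcal N(\eta)$ be the fraction of eigenvalues of $A$ within $\eta$ of $y$. We show by downward induction on the scale that all $G^x$ are regular at the grid point nearest to $y$, and that
$$\mathcal N(\eta)\le\Xi^{C_0}\rho_*\eta.\tag{A.15}$$

Summing (A.5) shows that $J$ contains at most $n\rho^{1-C\sigma}$ eigenvalues. Use this bound at distances of order $\rho^{1/4}$ or more from $z$. At smaller distances use (A.15) for the scales above $\eta$. We get
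$$\bar\omega\le\rho^{3/4-C\sigma}+Cd^3\Xi^{C_0}\rho_*\le\rho^{1/2},\qquad\bar Y\le C\eta+C\Xi^{C_0}\rho_*\le\Xi^{C_*}\eta.$$
At the top scale this requires no induction hypothesis. By Lemma A.2 all $G^x$ are regular, so $E\in\mathcal L_x$ for every stable $x$. Now sum (A.5) over the eigenvalues within $\eta$ of $y$, and use (A.13) and (A.14):
$$n\mathcal N(\eta)\le Kd+n\rho^3+C\eta\sum_{x\in S_1}\deg(x)Y_x\le Cd^3+n\rho^3+Cn\,\Xi^{C_0-1}\rho_*\eta.$$
Since $n\rho_*\eta_*\ge\rho^{-\nu}$, this gives (A.15).

*Step 3: resonant hubs would carry too much mass.* Take $\eta=\eta_*$ and $E\in\mathcal L_x$. Since $|\operatorname{Im}q'\psi^x|=\|\psi^x\|^2\ge c_0/16$, the vector $f=\operatorname{Im}\psi^x$ satisfies $\|f\|_1\ge c\sqrt n$. By (A.6),
$$\psi_x=G_{xx}(\eta q_x+a_x'\psi^x).$$
Apply Lemma A.3(b) to $G^x$ with target $E$. With conditional probability at least $\Xi^{-C}\rho_x\eta$, we have $|G_{xx}|\ge(2d^{20}\tau)^{-1}$ and $|\eta q_x+a_x'\psi^x|\ge n^{-1/2}$. Hence
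$$\mathbb E\big[|\psi_x|^2\mid G^x\big]\ge\Xi^{-C_4}\frac{\rho_x}{n\eta_*},$$
with $C_4$ independent of $C_*$ and $C_3$. Choose $C_3=C_4+1$. Summing over $x$ and $E$ and using (A.12),
$$C\ \ge\ \Xi\ \mathbb E\sum_x\frac{\rho_x}{n\rho_*}\,1\{\mathcal L_x\ne\emptyset\}.$$
The weights $\rho_x/(n\rho_*)$ sum to one, and each is $\rho^{o(1)}/n$. By Step 2 and (A.13), the sum is at least $1/2$ on $\mathcal D\cap\mathcal G$ when (A.14) holds. Therefore $\mathbb P(\mathcal D\cap\mathcal G)$ is negligible. ∎

### A.6. Proof of Theorem 3.1(i)

Let $\kappa_0>1/2$ and let $\sigma$ be small. Then $S_2$ is empty w.h.p. If $\kappa_0>1$, then $S$ is empty as well.

*Step 1: the matrix without hubs.* Put $W_0=B-\Omega$. If $S\ne\emptyset$, all degrees are at most $d^3$, and so $\|(W^k-W_0^k)Q\|\le d^{C_k}\sqrt{|S|/n}=o(1)$. Thus (A.1) holds for $W_0$. By Lemma A.1 and the Neumann series,
$$Q'(z-W_0)^{-1}Q=\mathsf m(z)I_K+o_P(1/\lambda)$$
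uniformly on the complex disc $|z-\ell|\le c_\sigma\lambda$.

The eigenvalues of $B$ in the disc are the zeros of $\det(\{Q'(z-W_0)^{-1}Q\}^{-1}-\Lambda)$. By Assumption 3 and Rouché's theorem, there are exactly $r$ of them, $\beta_1,\dots,\beta_r=(1+o(1))\ell$. Let $U_0$ contain the corresponding orthonormal eigenvectors. Integrating the analogue of (A.2) around the disc gives
$$Q_\lambda'U_0U_0'Q_\lambda=(1-d/\lambda^2)I_r+o_P(1).\tag{A.16}$$
If $\kappa_0>1$, take $U=U_0$.

Now let $\kappa_0\le1$ and $N=n^{1-\kappa}$. Write $X\lesssim X_1$ for $X\le n^{C\sigma}X_1$. Since $N\le n^{1/2-c}$, any quantity $\lesssim N/\sqrt n$ tends to zero when $\sigma$ is small. Put $\eta=n^{-1/2+\sigma}$ and $\nu=\sigma/2$. For $H=B$ we have $\bar\omega\le r/(n\eta)\le\rho^{1/2}$ and $\bar Y\le C\eta$. By Lemma A.2, the resolvent of $B$ is regular at the point of $\eta\mathbb Z+i\eta$ nearest to each $\beta_k$.

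*Step 2: the neighborhoods of the hubs.* First and second moment bounds give, w.h.p.:

- $N\le|S|\lesssim N$;
- the number of nodes of degree above $\Delta-2$ is $\lesssim N$;
- no two nodes of $S$ are within distance two.

Condition on $S$, on $B$, and on $A_{SS}=0$. The columns $a_x$ of $A$, for $x\in S$, are independent Bernoulli vectors on $S^c$ subject to two conditions. Each has more than $\Delta$ ones, and no node of $S^c$ acquires degree above $\Delta$.

Under the first condition alone, the second has probability $1-o(1)$. Indeed, since $N^2/n\le n^{-c}$, the neighborhoods are w.h.p. disjoint and avoid nodes of degree above $\Delta-1$ in $B$. For the same reason, the Poisson approximation applies to all hubs at once. Up to $o(1)$ in total variation, we may therefore assume the following. The hubs have independent Poisson degrees conditioned to exceed $\Delta$, and the neighbors of $x$ are independent draws from $\pi_{g(x)}$. W.h.p. these degrees are at most $d^3$.

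*Step 3: the effective matrix on the hubs.* Define
$$R(y)=(y-B)^{-1}1_{J^c}(B),\qquad F(y)=yI-(a_x'R(y)a_w)_{x,w\in S},\qquad Z=(a_x'U_0)_{x\in S}.$$
Fix $\beta=\beta_k$, and take $\gamma_j$ at the corresponding grid point. Put $\xi_x=\beta-\sum_{j\sim x}\gamma_j$ and $v_x=\max(|\xi_x|,\tau)$. Write $F(\beta)=\operatorname{diag}(\xi_x)-\mathcal E$.

By Lemma A.3(a), w.h.p. $\min_x|\xi_x|\gtrsim1/N$, so that $v_x=|\xi_x|$. The same lemma shows that the conditional mean of $1/v_x$, given any two draws of $x$, is $\lesssim1$. Moreover,
$$\frac1{n^2}\sum_{i,j}R(\beta)_{ij}^2\le\frac1n,\qquad\frac1n\sum_j|R(\beta)_{jj}-\gamma_j|\le C\eta,\qquad\frac1n\|U_0\|_F^2=\frac rn.$$
Markov's inequality now gives, w.h.p.,
$$\sum_{x\ne w}\frac{\mathcal E_{xw}^2}{v_xv_w}\lesssim\frac{N^2}n,\qquad\sum_x\frac{|\mathcal E_{xx}|}{v_x}\lesssim\frac N{\sqrt n},\qquad\sum_x\frac{\|a_x'U_0\|^2}{v_x}\lesssim\frac Nn.$$

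For $|y-\beta|\le\eta$ we also have $\|F(y)-F(\beta)\|\le d^C\eta$. With $\mathsf V=\operatorname{diag}(v_x)$, it follows that $\mathsf V^{-1/2}F(y)\mathsf V^{-1/2}$ differs from a diagonal sign matrix by $\lesssim N/\sqrt n$ in norm. Hence $F(y)$ is invertible, and
$$\|Z'F^{-1}Z\|\lesssim\frac Nn,\qquad\|F^{-1}Z\|\lesssim\frac N{\sqrt n},\qquad\|F^{-1}Z-\operatorname{diag}(\xi_x)^{-1}Z\|\lesssim\frac{N^2}n.\tag{A.17}$$

*Step 4: restoring the hubs.* Decompose $\mathbb R^n$ into the range of $U_0$, the coordinates in $S$, and the orthogonal complement of both. Eliminating the third block of $y-A$ and then the second leaves
$$y-\operatorname{diag}(\beta_k)-Z'F(y)^{-1}Z.$$
On each component of $\bigcup_k[\beta_k-\eta,\beta_k+\eta]$, the eliminated blocks are invertible and so have constant inertia. By (A.17), $\|Z'F^{-1}Z\|=o(\eta)$. At the endpoints, the displayed matrix therefore has the inertia of $y-\operatorname{diag}(\beta_k)$. Thus $A$ has exactly $r$ eigenvalues in this union.

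A corresponding unit eigenvector, with eigenvalue $y$, has the form
$$u=U_0\alpha+u_S+R(y)Au_S,\qquad u_S=F(y)^{-1}Z\alpha.\tag{A.18}$$
By (A.17), $\|u-U_0\alpha\|\lesssim N/\sqrt n$. So $U=U_0O+o(1)$ for an orthogonal $O$, and (A.16) gives the formula for $TT'$.

For every $\kappa_0>1/2$, these eigenvectors account for the whole atom in Lemma 3.1, for each column of $Q_\lambda$. The rest of each spectral measure converges to a measure without atoms. This proves the last assertion of (i). ∎

### A.7. Proof of Theorem 3.2

Now $U_0$ is a single vector $u_0$, with eigenvalue $\beta$. The eigenvalue of $u_1$ is simple, and all other eigenvectors have vanishing overlap with $q$. So, up to sign, $u_1$ does not depend on $\sigma$.

*Upper bound.* Let $\bar q$ be a column of $Q$, let $y\in J\cap n^{-1}\mathbb Z$, and put $\phi=(y-W_0)^{-1}\bar q$. Let $\phi^x$ be the same vector computed with node $x$ removed. Both resolvents have norm $O(1/\lambda)$, and $\|W_0\|=O(\lambda)$. The Schur complement formula gives
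$$\|\phi-\phi^x\|\le C|\phi_x|,\qquad|\phi_x|\le\frac C\lambda\Big(\frac d{\sqrt n}+\sum_{j\sim x}|\phi^x_j|\Big).$$

W.h.p. every node has at most one neighbor in $S$. The vector $\phi^x$ is then determined by the graph without $x$ and by the identity of that neighbor, if any. So it is one of at most $n$ candidates, each independent of the edges at $x$. A candidate of norm at most one has at most $n^{1-2\sigma}$ entries exceeding $n^{-1/2+\sigma}$ in modulus. The probability that $x$ has at least $3/\sigma$ neighbors among them is at most $n^{-5}$. A union bound over $x$, $y$, $\bar q$ and the candidates gives
$$\|\phi\|_\infty\le d^4n^{-1/2+\sigma}+\frac C{\sigma\lambda}\|\phi\|_\infty.$$
Since $\lambda\to\infty$, the last term can be absorbed.

As $u_0=(\beta-W_0)^{-1}Q\Lambda Q'u_0$, we obtain $\|u_0\|_\infty\lesssim n^{-1/2}$. If $\kappa_0>1$, then $u_1=u_0$. Otherwise (A.18) gives $\|u_1\|_\infty\lesssim N/\sqrt n$.

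*Lower bound.* For $\kappa_0\ge1$ use $\|u_1\|_\infty\ge n^{-1/2}$. Let $\kappa_0<1$, and put $s=n^{C_5\sigma}/N$ with $C_5$ large. By (A.16), $\|u_0\|_1\ge c\sqrt n$. Apply Lemma A.3(b) with $f=u_0$, at targets spaced $3d^{20}\tau$ apart in $[\beta-s,\beta+s]$. The resulting events are disjoint. Each required degree is $(1+o(1))D$, and has conditional probability at least $n^{-C\sigma}$ for a hub.

Thus each hub independently satisfies $|\xi_x|\le2s$ and $|a_x'u_0|\ge n^{-1/2}$ with probability at least $n^{-C\sigma}s$, where $C$ does not depend on $C_5$. Since $|S|\ge N$, w.h.p. some hub does. By (A.17) and (A.18), for this hub
$$|u_1(x)|\ge\frac1{4s\sqrt n}-n^{C\sigma}\frac{N^2}n\gtrsim\frac N{\sqrt n}.$$
Letting $\sigma\downarrow0$ proves the first assertion. The second follows from $\|q\|_\infty=O(n^{-1/2})$. ∎

### A.8. Proofs of the corollaries

In Corollary 4.1 the expected degrees are equal, the other population eigenvalue is $d\gg|\lambda|$, and $\kappa\to b\{(1+s)\log(1+s)-s\}$. The expression in braces increases strictly from $2\log2-1$ at $s=1$. Apply Theorem 3.1.

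In Corollary 4.2 all entries of $\Lambda$ have modulus of order $d$. So Assumption 2 holds and $\kappa=(1+o(1))\lambda^2\log|\lambda|/\log n$. This crosses $1/2$ at $\lambda^2\sim L_n$. Pass to a subsequence on which Assumption 3 holds for every population eigenvalue, and apply Theorem 3.1 to each group. The rows of $Q$ have norm of order $n^{-1/2}$, and their directions are $K$ orthonormal vectors determined by the communities. The assertion about rows follows from Markov's inequality. ∎
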